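# Invertibility of Deep Convolutional Generative Networks with Overlapping Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering the latent code of a generative network from part of its output is a non-convex problem. Ma, Ayaz and Karaman studied its landscape for Gaussian convolutional ReLU networks with two layers and non-overlapping filters. We prove a landscape theorem for every depth, stride, kernel size and spatial dimension, with ReLU or leaky ReLU. The number of channels need not grow from layer to layer, and all dependence on the depth is polynomial. Every incorrect code has a strict descent direction unless, at some spatial site, it is close to a non-positive multiple of the true code. At a stationary point, the error decays exponentially away from such sites. A projected gradient method with one auxiliary latent channel converges linearly from every initialization and is stable under noise. Finally, we show that a sitewise exceptional set is necessary. There can be exponentially many strict local minima, so the earlier description by two balls is false as stated.

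## 1 Introduction

Generative networks are widely used as priors for inpainting and other inverse problems. One searches for a latent code whose image matches the observations, usually by gradient descent. In a convolutional generator the filters typically overlap, so each pixel depends on several spatial sites of the code. This paper asks where gradient descent on such a network can get stuck.

Overlap changes the problem. Without it, the loss is a sum of independent terms, each of which behaves like a fully connected network and is governed by one length and one angle. With it, the sites are coupled at every layer, and errors in their lengths become errors in angle at later layers. We show that this coupling creates no new kind of obstruction. Every spurious stationary point contains a site whose sign is reversed or whose signal is nearly lost.

### 1.1 Related Work

Bora et al. [1] gave recovery guarantees for global minimizers under generative priors. For expansive, fully connected Gaussian networks, Hand and Voroninski [8] confined the nonzero stationary points to two balls, around the true code and a negative multiple of it. Huang et al. [9] obtained a convergent algorithm by adding a global sign test to gradient descent. Daskalakis et al. [7] reduced the required expansion to a constant factor. Joshi et al. [10] allowed contractive layers, with widths exponential in the depth, and Cocola [5] made this dependence polynomial. Lei et al. [11] inverted one layer at a time. Matzberger and Prochno [13] determined how depth degrades the stability of the inverse. These analyses concern fully connected layers.

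The closest work is that of Ma, Ayaz and Karaman [12]. Their Theorem 1 asserts the two-ball description for two expansive convolutional layers with stride equal to kernel size. The improved expansion of [7] was carried over to that statement as a black box. Overlap, greater depth and leaky ReLU were left open in [12].

Our proofs use the arc-cosine kernel [3], its composition along a network [6], and the counting of activation patterns [1, 5]. Adding a dimension to remove spurious stationary points is an idea familiar from [2]. Our localization argument is a discrete form of the hole-filling technique for elliptic equations. See [14] for other nonsmooth problems in which a finite sample creates local minima.

### 1.2 Contribution

- We describe the landscape for arbitrary depth and overlap, with missing pixels and without an expansion assumption (Theorem 1).
- We give a globally convergent first-order method. For suitable masks, the number of measurements is linear in the latent dimension, up to a logarithm and a polynomial in the depth and overlap (Theorem 3).
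- Without overlap, we locate all points that have no descent direction, and we construct exponentially many strict local minima (Theorem 4). This corrects Theorem 1 of [12].

The main new tool is an inequality between the loss and its derivative along an explicit vector field. It is preserved both when overlapping windows are summed and when the activation is applied.

## 2 Problem Statement

Layer $i\in\{0,\dots,d\}$ has a finite set of sites $V_i\subset\mathbb Z^q$ and $C_i$ channels. A latent code is $x=(x_j)_{j\in V_0}$ with $x_j\in\mathbb R^{C_0}$. For stride $s_i$ and kernel size $\ell_i$, the window of $v\in V_i$ is
$$\mathcal W(v)=\{u\in V_{i-1}: v-s_iu\in\{0,\dots,\ell_i-1\}^q\}.$$
We assume that the windows are nonempty and cover $V_{i-1}$. The generator is $G(x)=x^{(d)}$, where $x^{(0)}=x$ and
$$x^{(i)}_v=\sigma\Big(\sum_{u\in\mathcal W(v)}f_i[v-s_iu]\,x^{(i-1)}_u\Big),\qquad \sigma(t)=\sqrt{\tfrac{2}{1+\alpha^2}}\max(t,\alpha t).\tag{1}$$
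Here $\alpha\in[0,1]$, and $\alpha=0$ gives ReLU. The matrices $f_i[\cdot]\in\mathbb R^{C_i\times C_{i-1}}$ have independent centered Gaussian entries, with variance $1/C_i$ for $i<d$ and variance $1$ for $i=d$. Other layerwise normalizations only multiply $G$ by a constant.

A fixed sub-sampling matrix $A$ keeps a set $\Omega$ of output entries. Given $y=AG(z^\diamond)+\xi$, we seek $z^\diamond$ by minimizing
$$J(x)=\tfrac12|y-AG(x)|^2.\tag{2}$$

### 2.1 Notation and Assumptions

We write $|\cdot|$ and a dot for the Euclidean norm and inner product. The constants $c,C$, and those implicit in $\lesssim$, are absolute.

Let $P_{vj}$ be the number of paths through successive windows from site $v$ to latent site $j$. The receptive field of $v$ is $\{j:P_{vj}>0\}$. An output entry $o$ inherits the notation of its site. Put
$$\Omega_j=\{o\in\Omega:P_{oj}>0\},\qquad \mu_j=\sum_{o\in\Omega}P_{oj},\qquad \langle x,h\rangle=\sum_j\mu_j\,x_j\cdot h_j .$$
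The norm $\|\cdot\|$ and all gradients refer to this inner product. We write $x_S$ for $x$ with the sites outside $S$ set to zero.

Two latent sites are *neighbors* if they lie in the receptive field of a common output site. Distances between latent sites refer to this graph. Let $\mathcal N_j$ be the set of neighbors of $j$, including $j$, and let $R=\max_j|\mathcal N_j|$. If stride equals kernel size, then $R=1$. If all strides are at least 2 and all kernel sizes are at most $\ell$, then $R\le(2\ell-1)^q$. For arbitrary strides, $R\le(2d\ell)^q$.

Two output entries belong to the same *class* if they have the same channel and their sites agree modulo $s_d$. Different classes use disjoint sets of last-layer weights. We call $A$ **$n$-spread** if, for every latent site $j$ and every class $\mathcal F$,
$$\mu_j>0\qquad\text{and}\qquad\sum_{o\in\Omega\cap\mathcal F}P_{oj}\le\mu_j/n .$$
For example, it suffices that every latent site influences an observed pixel and that each observed pixel reveals at least $n$ channels. If $C_d\ge n$, this can be achieved with at most $n|V_0|$ measurements. In the setting of [12], the identity is $C_2\ell$-spread.

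A latent site $j$ is **$\epsilon$-reversed** for the pair $(x,z)$ if $z_j\ne0$ and
$$\operatorname{dist}\big(x_j,\{-tz_j:t\ge0\}\big)\le\epsilon|x_j-z_j|.\tag{3}$$

We denote the one-sided directional derivative by $J'(x;h)$. A point is *stationary* if its Clarke subdifferential contains zero. This includes every point without a strict descent direction.

## 3 Main Results

Let $k=(C_0+1)R$, and let $S$ be the total number of sites. Let $N_i$ be the maximum over $j$ of the number of neurons in layers $1,\dots,i$ whose receptive field lies in $\mathcal N_j$. Set $n_i=C_i$ for $i<d$ and $n_d=n$.

**Theorem 1** (Landscape for arbitrary depth and overlap). *Fix $\epsilon\in(0,1/40]$ and $p\in(0,1)$. Suppose that $A$ is $n$-spread and*
$$n_i\ge C\epsilon^{-12}d^{24}R^2\big[dk\log(2+N_i/k)+\log(2S/p)\big],\qquad i=1,\dots,d.\tag{4}$$
*With probability at least $1-p$, the following holds simultaneously for all $z^\diamond$, $\xi$ and $x$. Let $e=x-z^\diamond$, and let $\mathcal B$ be the set of $\epsilon$-reversed sites of $(x,z^\diamond)$.*

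*(a) There is a direction $h$ with $\|h\|=1$ such that*
$$J'(x;h)\le-c\,\epsilon^3d^{-4}\|e_{\mathcal B^c}\|+4\|e_{\mathcal B}\|+2|\xi|.$$
*In particular, if $\xi=0$, every $x\ne z^\diamond$ without a reversed site has a strict descent direction.*

*(b) Suppose that $\xi=0$ and $x$ is stationary. Let $S_r$ be the set of latent sites at distance at least $r$ from $\mathcal B$. For all integers $r\ge0$,*
$$\|e_{S_{2r}}\|\le\exp(-c\,\epsilon^3d^{-4}r)\,\|e\|.$$

*(c) If $\xi=0$ and $C_0\ge2$, there is a continuous path from $x$ to $z^\diamond$ on which $J\le(1+\epsilon)J(x)$.*

Part (a) excludes no ball around $z^\diamond$. Part (b) says that the error of a stationary point is localized around its reversed sites. Part (c) has no exceptional set, and shows that every spurious minimum is shallow.

Condition (4) compares each layer with the local latent dimension $k$. The channel counts may therefore decrease, and the image size enters only through logarithms. In hidden layers, (4) counts $C_i$ where [12] counts $C_i\ell$, which matters only for unbounded kernel sizes. We have not optimized the exponents.

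**Proof Outline:** Complete proofs are in the supplementary material. We first study the infinite-width loss. We construct a vector field $h$ with $x_j\cdot h_j=|x_j|^2-|z^\diamond_j|^2$ at each site. This identity is additive, so it holds on every receptive field, however the fields overlap. Let $L$ be the squared feature distance at a site, $D$ half its derivative along $h$, and $E$ an additive measure of the latent error. We prove $D\ge F(L,E)$ for a convex, homogeneous function $F$. Convexity carries the inequality through sums over windows, and Lemma Sup.1 carries it through the activation. Uniform concentration then transfers the conclusion to finite width. □

**Corollary 2** (Stable one-to-one mapping). *On the event of Theorem 1, all $x$ and $z$ satisfy*
$$\frac{\|x-z\|}{2(d+1)}\le|AG(x)-AG(z)|\le2\|x-z\|.$$

The order $1/d$ is already optimal for wide fully connected ReLU networks [13, Theorem A].

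Next we avoid reversed sites algorithmically. Add one latent channel, and draw its first-layer weights independently from the same Gaussian law. The enlarged generator agrees with $G$ when this channel is zero. Denote its loss by $J^+$. Starting from an estimate $\bar x$, one **round** is as follows.

1. Set $r_j^2=8(d+1)^2\mu_j^{-1}\sum_{o\in\Omega_j}(y_o-G_o(\bar x))^2$ and $B_j=|\bar x_j|+r_j$.
2. Let $u_j=\bar x_j/|\bar x_j|$ if $|\bar x_j|>2r_j$. Otherwise let $u_j$ be the unit vector of the auxiliary channel. Let $\Pi$ be the projection onto
$$\mathcal C=\prod_j\{x_j\in\mathbb R^{C_0+1}:|x_j|\le2B_j,\ u_j\cdot x_j\ge\eta B_j\}.$$
3. From $x^0=\Pi\bar x$, take $T$ steps $x^{t+1}=\Pi(x^t-\nabla J^+(x^t))$. Return $x^T$ with the auxiliary channel deleted.

Gradients are computed by backpropagation, with $\sigma'(0)$ equal to the left derivative.

**Theorem 3** (Recovery from partial measurements). *For suitable absolute constants, take $\eta=cd^{-6}R^{-1/2}$ and $T=\lceil Cd^{45}R^3\rceil$. Assume the hypotheses of Theorem 1 with $\epsilon\le(2dR)^{-C}$. With probability at least $1-p$, for all $z^\diamond,\xi,\bar x$, one round returns a code $\bar x'$ with*
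$$\|\bar x'-z^\diamond\|\le\tfrac12\|\bar x-z^\diamond\|+(2dR)^C|\xi|.$$

## 4 Sharpness on Non-overlapping Networks

One might hope to replace the reversed sites by the two balls of [12]. This is impossible even without overlap.

**Theorem 4** (Exponentially many local minima). *Let $\alpha=0$, $d\ge2$, $R=1$ and $\xi=0$. There is $\rho_d\in[1/\pi,1]$, depending only on $d$, such that the following holds on the event of Theorem 1.*

*(a) If $x$ has no strict descent direction, then at each site either $x_j=z_j^\diamond$ or $|x_j+\rho_dz_j^\diamond|\le C\epsilon|z_j^\diamond|$.*

*(b) There are codes $z^\diamond$ and $\tilde x$, with $\frac14\le|z_j^\diamond|\le4.01$ and $|\tilde x_j-z_j^\diamond|\ge1$ for all $j$, such that all $2^{|V_0|}$ points of $\prod_j\{z_j^\diamond,\tilde x_j\}$ are strict local minima of $J$.*

Consider the setting of [12], with $A=I$ and fixed $\ell$ and $|V_0|\ge2$. Take $C_1=C_0^2$, $C_2=C_0^3$ and $C_0\to\infty$. Both (4) and the hypotheses of [12, Theorem 1] then hold, with stated probabilities tending to one. Choose a minimum in (b) that makes each of the two choices on at least a third of the sites. Its Euclidean distance from $z^\diamond$, and from every negative multiple of $z^\diamond$, exceeds $|z^\diamond|/30$. This contradicts [12, Theorem 1].

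The gap is in Lemma Sup.8 of [12]. That proof obtains two alternatives for each block, and then uses the same alternative for all blocks.

## 5 Conclusion

For sufficiently wide Gaussian convolutional generators of any depth and overlap, reversed sites are the only obstruction to descent. They can create exponentially many local minima, but these are localized and shallow, and one auxiliary channel suffices to avoid them. Our exponents are large, and the last layer must contain at least $n$ classes of filters. Sharper exponents, narrow output layers, biases and trained weights are not covered here.

---

# Supplementary Materials

## Sup.1 Notation

Throughout, $x$ is a candidate code, $z$ is a target, and $e=x-z$. The pair is *admissible* if $x_j=0$ implies $z_j=0$. A pair without reversed sites is admissible.

**Gates.** The values of $\sigma'$ at the neurons are called gates. Freezing the gates at input $x$ gives a linear map $\Lambda_x$ with $G(x)=\Lambda_xx$. We define $\nabla J$ everywhere by $\langle\nabla J(x),h\rangle=(AG(x)-y)\cdot A\Lambda_xh$.

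Outside a finite union of hyperplanes, the gates are locally constant and every $x_j$ is nonzero. We call such points *generic*. The Clarke subdifferential $\partial J(x)$ is the convex hull of the limits of gradients at generic points tending to $x$, and $J'(x;h)\le\max_{g\in\partial J(x)}\langle g,h\rangle$ [4, Theorem 2.5.1 and Proposition 2.1.2].

**The infinite-width loss.** Put $\beta=(1-\alpha)^2/(1+\alpha^2)\in[0,1]$. For a standard Gaussian vector $w$ and vectors $X,Y$ at angle $\theta$, the arc-cosine formula [3] gives
$$\mathbb E\,\sigma(w\cdot X)\sigma(w\cdot Y)=|X||Y|\kappa(\cos\theta),\qquad\kappa(\cos\theta)=\cos\theta+\tfrac\beta\pi(\sin\theta-\theta\cos\theta).$$
At $r=\cos\theta$, we have $\kappa'(r)=1-\beta\theta/\pi$ and $\kappa(r)-r\kappa'(r)=\beta\sin\theta/\pi$. Thus $\kappa$ is nondecreasing, convex and 1-Lipschitz, with $r\le\kappa(r)\le1$.

Let $\langle x,h\rangle_v=\sum_jP_{vj}\,x_j\cdot h_j$, with seminorm $\|\cdot\|_v$. Write $a=a_v=\|x\|_v$ and $b=b_v=\|z\|_v$. For quantities indexed by sites, a tilde denotes the sum over a window, as in $\tilde K_v=\sum_{u\in\mathcal W(v)}K_u$. Define
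$$K_j=x_j\cdot z_j,\qquad\cos\theta_v=\frac{\tilde K_v}{ab},\qquad K_v=ab\,\kappa(\cos\theta_v),\qquad L_v=a^2+b^2-2K_v,$$
with $K_v=0$ if $ab=0$. Cauchy–Schwarz shows inductively that $|\tilde K_v|\le ab$. Also $K_v\ge\tilde K_v\ge\langle x,z\rangle_v$, so
$$0\le L_v\le\tilde L_v\le\|e\|_v^2 .$$
We will compare
$$J_z(x)=\tfrac12|AG(x)-AG(z)|^2\qquad\text{with}\qquad\bar J_z(x)=\tfrac12\sum_{o\in\Omega}L_o .$$
A superscript $j$ restricts either sum to $\Omega_j$.

At an admissible pair, $L_v$ is differentiable in $x$. Let $D_v(h)$ be half its derivative along $h$. If $b>0$, then $a>0$, and with $\theta=\theta_v$,
$$L_v=\tilde L_v-\beta\Delta,\qquad\Delta=\tfrac{2ab}{\pi}(\sin\theta-\theta\cos\theta),\tag{S1}$$
$$D_v=\Big(1-\frac{\beta\theta}\pi\Big)\tilde D_v+\frac\beta\pi(\theta a-b\sin\theta)\frac{\langle x,h\rangle_v}{a}.\tag{S2}$$
If $b=0$, then $L_v=\tilde L_v$ and $D_v=\tilde D_v$.

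**The error measure.** Define
$$E_j=|x_j|^2+|z_j|^2-2\max(x_j\cdot z_j,0),\qquad E_v=\sum_jP_{vj}E_j .$$
Each site satisfies $2E_j\ge|e_j|^2+(|x_j|-|z_j|)^2$. Summing and using the reverse triangle inequality gives
$$\tfrac12\big(\|e\|_v^2+(a-b)^2\big)\le E_v\le a^2+b^2.\tag{S3}$$

## Sup.2 Proof for Theorem 1

Let $M=C\epsilon^{-2}$ with $C$ sufficiently large. Define $F(0,0)=0$ and, for $E>0$,
$$F(L,E)=E\,\varphi(L/E),\qquad\varphi(\lambda)=\begin{cases}(2\lambda^2+\lambda^3)/3,&0\le\lambda\le1,\\1+M(\lambda-1),&\lambda\ge1.\end{cases}$$
The function $\varphi$ is convex and increasing. Hence $F$ is jointly convex, positively homogeneous and subadditive. The next lemma is the central step.

**Lemma Sup.1.** *Let $a,b>0$, $0\le\theta\le\pi-\epsilon$ and $t=\theta/\pi$. Put*
$$U=(a-b)^2,\quad W=2ab(1-\cos\theta),\quad L=U+W,\quad Q=\frac{(\theta a-b\sin\theta)(a^2-b^2)}{\pi a},$$
*and let $\Delta$ be as in (S1). If $E>0$ and $U+W/2\le E\le a^2+b^2$, then*
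$$(1-t)F(L,E)+Q\ge F(L-\Delta,E).$$

*Proof.* We may assume $\theta>0$. Put $s=\sin\theta/\theta$, $\psi=1-\cos\theta$ and $\gamma=(s-\cos\theta)/\psi\le1$. Then
$$\Delta=\gamma tW,\qquad1-s=(1-\gamma)\psi,\qquad s\gtrsim\epsilon.$$
With $\vartheta=\theta/2$, concavity of the sine gives $\sin\vartheta-\vartheta\cos\vartheta=\int_0^\vartheta r\sin r\,dr\ge\vartheta^2\sin\vartheta/3$. Therefore
$$\gamma-\frac12=\frac{\cos\vartheta\,(\sin\vartheta-\vartheta\cos\vartheta)}{2\vartheta\sin^2\vartheta}\ge\frac{\vartheta\cot\vartheta}{6}\gtrsim\epsilon.$$
If $\theta\le\pi/2$, this gives $\gamma\ge5/8$, and we also have $s\ge2/\pi>5/8$.

Let $\kappa_*$ be the value of $\kappa(\cos\theta)$ for $\beta=1$. Convexity gives $\kappa_*\le(1+\cos\theta)/2$, so
$$\Delta=2ab(\kappa_*-\cos\theta)\le W/2.\tag{S4}$$
With $r=b/a$, expanding and minimizing over $r$ gives
$$Q/t-U=ab\,(sr^2-2r+2-s)\ge-\nu,\qquad\nu:=ab\frac{(1-s)^2}{s}=W\psi\frac{(1-\gamma)^2}{2s}.$$
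It thus suffices to prove
$$\Phi(E):=(1-t)F(L,E)+t(U-\nu)-F(L-\Delta,E)\ge0.$$

*Case 1: $E\ge L$.* Since $L\le a^2+b^2$, we have $\theta\le\pi/2$, and
$$\lambda:=\frac LE\ge\frac{U+2ab\psi}{U+2ab}\ge\psi\ge4t^2.\tag{S5}$$
Let $\tau=\frac58tW/L$. Then $\Delta\ge\tau L$ and $\tau\le\frac58t\le\frac5{16}$. Hence
$$\begin{aligned}F(L,E)-F(L-\Delta,E)&\ge\tfrac58tW\big[\tfrac23\lambda(2-\tau)+\tfrac13\lambda^2(3-3\tau+\tau^2)\big]\\&\ge tW\big[\tfrac23\lambda\big(\tfrac54-\tfrac{25}{64}t\big)+\tfrac49\lambda^2\big].\end{aligned}$$
Moreover, $F(L,E)\le U+W(\frac23\lambda+\frac13\lambda^2)$ and $\nu\le\frac9{80}W\lambda$. Using (S5) once more,
$$\Phi\ge tW\lambda\Big[\frac16-\frac{25}{96}t+\frac49t^2-\frac9{80}\Big]\ge0,$$
because the first three terms in the bracket sum to at least $\frac16-\frac9{16}(\frac{25}{96})^2>\frac18$.

*Case 2: $E\le L-\Delta$.* Both values of $F$ lie on its linear branch. Since $L-E\le W/2$ and $E-U\le W$,
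$$\Phi=t\big[M(\gamma W-(L-E))-(E-U)-\nu\big]\ge tW\big[M(\gamma-\tfrac12)-1-1/s\big]\ge0.$$

*Case 3: $L-\Delta\le E\le\min(L,a^2+b^2)$.* Here $F(L,E)$ is affine in $E$, so $\Phi$ is concave and it suffices to check the endpoints. By (S4), the left endpoint falls under Case 2. If $\theta\le\pi/2$, the right endpoint falls under Case 1.

It remains to take $\theta>\pi/2$ and $E=a^2+b^2$. Then $L-\Delta=E-2ab\kappa_*$. Concavity of $r\mapsto1-\varphi(1-r)$ and $2ab\le E$ give $E-F(L-\Delta,E)\ge2ab[1-\varphi(1-\kappa_*)]$. Consequently
$$\frac{\Phi}{2ab}\ge\Big[1-\varphi(1-\kappa_*)-t\Big(1+\frac{(1-s)^2}{2s}\Big)\Big]+(1-t)M|\cos\theta|.$$
The bracket is a continuous function of $\theta$ alone. At $\pi/2$ it is at least $1-\varphi(\frac{11}{16})-\frac{89}{160}>0.02$. It is therefore nonnegative on $[\pi/2,\theta_0]$ for an absolute $\theta_0>\pi/2$. On $[\theta_0,\pi-\epsilon]$, the bracket is at least $-C/\epsilon$ and the last term is at least $c\epsilon M$. The choice of $M$ completes the proof. □

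We now construct the descent field. Its component $h_j$ depends only on $x_j$ and $z_j$.

**Lemma Sup.2.** *Fix $z_j$. On the open set of $x_j$ for which $j$ is not $\epsilon$-reversed, there is a continuous field $h_j$ such that*
$$x_j\cdot h_j=|x_j|^2-|z_j|^2,\qquad e_j\cdot h_j\ge F(|e_j|^2,E_j),\qquad|h_j|\le\Gamma|e_j|,\quad\Gamma=C\epsilon^{-3}.$$
*It has the form $h_j=2e_j-\omega'x_j-\omega z_j$ with $\omega,\omega'\ge0$. On the same set, $x_j\cdot z_j\ge-\sqrt{1-\epsilon^2}\,|x_j||z_j|$.*

*Proof.* Drop the index $j$. If $z=0$, take $h=x$. Otherwise the failure of (3) gives $|x|>\epsilon|e|$. Let $m=x\cdot z$ and $z^\perp=z-mx/|x|^2$. If $m<0$, then $|x|\le|e|$ and the distance in (3) equals $|x|\sin\angle(x,z)$. Hence $|z^\perp|/|z|=\sin\angle(x,z)>\epsilon$, which proves the last claim. Define
$$h=2e-\frac{|e|^2}{|x|^2}x-\omega z^\perp,\qquad\omega=\begin{cases}0,&m\ge0,\\ |m|\,(2M+|e|^2/|x|^2)/|z^\perp|^2,&m<0.\end{cases}$$
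This field is continuous and has the stated form. Expansion gives $x\cdot h=|x|^2-|z|^2$ and
$$e\cdot h=|e|^2(1+m/|x|^2)+\omega|z^\perp|^2.$$
If $m\ge0$, this is at least $|e|^2=F(|e|^2,E)$. If $m<0$, it equals $|e|^2+2M|m|$, while $F(|e|^2,E)=E+2M|m|$ and $E\le|e|^2$. Finally, $|h|\le[2+\epsilon^{-1}+\epsilon^{-1}(2M+\epsilon^{-1})]\,|e|$. □

**Lemma Sup.3.** *Let $v$ be an output site and $c_d=\frac13(d+1)^{-4}$.*

*(i) For all $x,z$, we have $L_v\ge E_v/(d+1)^2\ge\|e\|_v^2/(2(d+1)^2)$.*

*(ii) At an admissible pair, every $h$ satisfies $L_v(x+h)\le L_v(x)+2D_v(h)+\|h\|_v^2$ and $|D_v(h)|\le\|e\|_v\|h\|_v$.*

*(iii) If the receptive field of $v$ has no $\epsilon$-reversed site, the field of Lemma Sup.2 satisfies $D_v(h)\ge c_d\|e\|_v^2$.*

*Proof.* (i) We show that $L_v\ge E_v/(i+1)^2$ in layer $i$. This is clear for $i=0$. For $i\ge1$, we may assume $E_v>0$, and induction gives $\lambda=\tilde L_v/E_v\ge i^{-2}$. If $ab=0$, then $L_v=\tilde L_v$. Otherwise (S1) applies. If $\lambda>1$, then (S4) gives $L_v\ge E_v/2$. If $\lambda\le1$, the computation (S5) gives $t\le\sqrt\lambda/2$. Since $\Delta\le t\tilde L_v$,
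$$L_v/E_v\ge\lambda(1-\sqrt\lambda/2)\ge i^{-2}\big(1-\tfrac1{2i}\big)\ge(i+1)^{-2}.$$
The second inequality in (i) follows from (S3).

(ii) Convexity of $\kappa$ gives
$$K_v(x)=\max_{r\in[-1,1]}\big\{\kappa'(r)\tilde K_v(x)+(\kappa(r)-r\kappa'(r))\,b\,\|x\|_v\big\}.$$
Both coefficients are nonnegative, so $K_v$ is convex in $x$ by induction. This proves the first inequality. For the second, apply the first to all multiples of $h$ and use $0\le L_v$ and $L_v(x)\le\|e\|_v^2$.

(iii) We prove $D_v\ge F(L_v,E_v)$ by induction over the ancestors of $v$. Lemma Sup.2 gives the base case. At a later site, subadditivity gives $\tilde D_v\ge F(\tilde L_v,E_v)$. If $b=0$ or $E_v=0$, the step is immediate. Otherwise, Lemma Sup.2 and Cauchy–Schwarz give
$$\langle x,h\rangle_v=a^2-b^2,\qquad\tilde K_v\ge\langle x,z\rangle_v\ge-\sqrt{1-\epsilon^2}\,ab.$$
Thus $\theta_v\le\pi-\epsilon$. By (S3), Lemma Sup.1 applies with $L=\tilde L_v$ and $E=E_v$. Using (S1), (S2) and convexity,
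$$\begin{aligned}D_v&=(1-\beta)\tilde D_v+\beta\big[(1-t)\tilde D_v+Q\big]\\&\ge(1-\beta)F(\tilde L_v,E_v)+\beta F(\tilde L_v-\Delta,E_v)\ge F(L_v,E_v).\end{aligned}$$
At the output, (i) and (S3) give $F(L_v,E_v)\ge\frac23(d+1)^{-4}E_v\ge c_d\|e\|_v^2$. □

### Sup.2.1 Additional Lemmas

We use Sauer's lemma in the following form: $N$ linear forms on a space of dimension at most $r$ produce at most $(3+3N/r)^r$ patterns of strict positivity.

**Lemma Sup.4.** *Let at most $N$ indices $o$ be partitioned into classes. Let $w_o$ be standard Gaussian vectors, independent between classes and arbitrarily dependent within a class. For a family $u=(u_o)$, put*
$$|u|_*^2=\max\Big\{\sum_o|u_o|^2,\ n\max_{\mathcal F}\sum_{o\in\mathcal F}|u_o|^2\Big\}.$$
*Fix a subspace $\mathcal U$ of such families, of dimension at most $r$, and $\delta_0\in(0,1)$. Except with probability $2\cdot81^r(3+3N/r)^{2r}\exp(-c\delta_0^2n)$, the sum*
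$$Z=\sum_o\sigma'(w_o\cdot\phi_o)\,\sigma'(w_o\cdot\phi'_o)\,(w_o\cdot u_o)(w_o\cdot u'_o)$$
*satisfies $|Z-\mathbb EZ|\le\delta_0|u|_*|u'|_*$ for all $\phi,\phi',u,u'\in\mathcal U$.*

*Proof.* Fix $u,u'$ in the unit ball and let $b_{\mathcal F}=\sum_{o\in\mathcal F}|u_o||u'_o|$. Then $b_{\mathcal F}\le1/n$ and $\sum b_{\mathcal F}^2\le1/n$. The contribution of a class is bounded in absolute value by $Z_{\mathcal F}=2\sum_{o\in\mathcal F}|w_o\cdot u_o||w_o\cdot u'_o|$. The Minkowski and Cauchy–Schwarz inequalities give $\mathbb EZ_{\mathcal F}^{2m}\le(4b_{\mathcal F})^{2m}(2m)!$.

Symmetrize with one random sign per class and condition on the weights. The pair $(\phi,\phi')$ produces at most $P=(3+3N/r)^{2r}$ gate patterns. Hence, for $0<\lambda\le n/16$,
$$\mathbb E\exp\Big(\lambda\sup_{\phi,\phi'}|Z-\mathbb EZ|\Big)\le2P\prod_{\mathcal F}\mathbb E\cosh(2\lambda Z_{\mathcal F})\le2P\exp(128\lambda^2/n).$$
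Taking $\lambda=n\delta_0/512$ shows that the supremum exceeds $\delta_0/2$ with probability at most $2P\exp(-n\delta_0^2/2048)$. Take a union bound over $u,u'$ in a $\frac14$-net of the unit ball, of size at most $9^r$. By bilinearity, passing from the net to the ball costs a factor of 2. □

From now on, $\delta=c\epsilon^3d^{-4}$ with $c$ sufficiently small. In particular, $\delta\Gamma\le c_d/2$.

**Lemma Sup.5.** *Under (4), the following holds with probability at least $1-p$. The same is true for the network with one additional latent channel.*

*(i) $|A\Lambda_xh|\le2\|h\|$ for all $x,h$. Consequently, $AG$ is 2-Lipschitz.*

*(ii) For every admissible pair and every $j$,*
$$\|(\nabla J_z(x)-\nabla\bar J_z(x))_{\{j\}}\|\le\delta R^{-1/2}\|e_{\mathcal N_j}\|.$$
*Consequently, $\|\nabla J_z(x)-\nabla\bar J_z(x)\|\le\delta\|e\|$.*

*(iii) For all $x,z,j$, we have $|J_z-\bar J_z|\le\frac\delta2\|e\|^2$ and $|J^j_z-\bar J^j_z|\le\frac\delta2\|e_{\mathcal N_j}\|^2$.*

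*Proof.* Set $\delta_0=c\delta^2/(d^4R)$.

*Step 1: one layer.* Condition on the layers below $i$. For $i<d$, a *unit* consists of the $C_i$ neurons at one site, each in its own class. For $i=d$, a unit is one of the sets $\Omega_j$, with the classes of Section 2.1. Different sites of a window use different filter taps. Thus each neuron applies a standard Gaussian vector to its concatenated window, divided by $\sqrt{C_i}$ when $i<d$.

The inputs of a unit depend on at most $k$ latent coordinates. Applying Sauer's lemma layer by layer, its ancestors have at most $(3+3N_i/k)^{dk}$ gate patterns. Each pattern makes the inputs a linear function of the code. For each pair of patterns, apply Lemma Sup.4 to the sum of the two ranges, with $r=2k$. There are at most $S$ units. By (4), all these estimates hold together with probability at least $1-p$.

At a site $v$, let $X,Y$ be the concatenated window inputs generated by $x,z$. Let $H$ be the input generated by $h$ with the gates frozen at $x$. To the four vectors $X,Y,H,X-Y$, a neuron associates the outputs
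$$\sigma(w\cdot X),\qquad\sigma(w\cdot Y),\qquad\sigma'(w\cdot X)\,w\cdot H,$$
$$\sigma(w\cdot X)-\sigma(w\cdot Y)=\int_0^1\sigma'\big(w\cdot(Y+t(X-Y))\big)\,dt\ \,w\cdot(X-Y).$$
At a hidden site, the inner product of any two such output vectors therefore differs from its Gaussian mean by at most $\delta_0$ times the product of the two input norms. On $\Omega_j$, the same holds with the norms $|\cdot|_*$.

Write $\hat a=|X|$, $\hat b=|Y|$ and $\hat\theta=\angle(X,Y)$. In the Gaussian mean, the quantities $|X|^2$, $|Y|^2$ and $X\cdot H$ are preserved, while $|H|^2$ and $|X-Y|^2$ do not increase. The quantity $X\cdot Y$ becomes $\hat a\hat b\,\kappa(\cos\hat\theta)$. Differentiating this formula shows that $(X-Y)\cdot H$ becomes
$$\Big(1-\frac{\beta\hat\theta}\pi\Big)(X-Y)\cdot H+\frac\beta\pi(\hat\theta\hat a-\hat b\sin\hat\theta)\frac{X\cdot H}{\hat a}.\tag{S6}$$
If $Y=0$, this last quantity is simply preserved.

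*Step 2: lengths and angles.* Inner products add over a window. Their errors add by Cauchy–Schwarz, for example $\sum_ua_u\|h\|_u\le a_v\|h\|_v$. Induction gives, with $\delta_1=Cd\delta_0$,
$$|\hat a-a|\le\delta_1a,\quad|\hat b-b|\le\delta_1b,\quad|H|\le(1+\delta_1)\|h\|_v,\quad|X-Y|\le(1+\delta_1)\|e\|_v,$$
$$|X\cdot H-\langle x,h\rangle_v|\le\delta_1a\|h\|_v,\qquad|(\hat a^2-\hat b^2)-(a^2-b^2)|\le\delta_1(a+b)\|e\|_v.$$
The last bound uses $\hat a^2-\hat b^2=(X-Y)\cdot(X+Y)$. For $a,b>0$, division yields
$$|(\hat a-\hat b)-(a-b)|\lesssim\delta_1\|e\|_v,\qquad\Big|\frac{X\cdot H}{\hat a}-\frac{\langle x,h\rangle_v}a\Big|\lesssim\delta_1\|h\|_v.\tag{S7}$$

Suppose that $|X\cdot Y-\tilde K_v|\le\lambda ab$. Then $|\cos\hat\theta-\cos\theta|\le\lambda+3\delta_1$. As $\kappa$ is 1-Lipschitz, the output inner product is within $(\lambda+C\delta_1)ab$ of $K_v$. By induction, $|\cos\hat\theta-\cos\theta|\lesssim d\delta_1$, and so
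$$|\hat\theta-\theta|\le\delta_2:=Cd\sqrt{\delta_0}.$$

*Step 3: derivatives.* A triangle with sides $a,b$ and enclosed angle $\theta$ has third side at least $\theta\max(a,b)/\pi$. Since $\tilde L_v\le\|e\|_v^2$ and $|X-Y|\le2\|e\|_v$,
$$\max(\theta,\hat\theta)\max(a,b)\lesssim\|e\|_v .$$
Write $\chi=\theta a-b\sin\theta=(\theta-\sin\theta)a+(a-b)\sin\theta$, and define $\hat\chi$ in the same way. The derivative of $\theta-\sin\theta$ is at most $\theta$, and $|a-b|\le\|e\|_v$. Together with (S7), this gives
$$|\chi|\lesssim\|e\|_v,\qquad|\hat\chi-\chi|\lesssim\delta_2\|e\|_v .$$
Now compare (S6) with (S2). The incoming error is multiplied by a number in $[0,1]$, and the new error is at most $C\delta_2\|e\|_v\|h\|_v$. When $b=0$, both recursions preserve their input, and only the error of Step 1 occurs. Hence, at each output entry, the Gaussian mean is within $Cd\delta_2\|e\|_o\|h\|_o$ of $D_o(h)$.

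*Step 4: the observed entries.* We have $\sum_{o\in\Omega_j}\|h\|_o^2\le\|h_{\mathcal N_j}\|^2$. Because $A$ is $n$-spread, the same sum over one class is at most $\|h_{\mathcal N_j}\|^2/n$. Thus, on $\Omega_j$, we have $|H|_*\le2\|h_{\mathcal N_j}\|$ and $|X-Y|_*\le2\|e_{\mathcal N_j}\|$. Steps 1 and 3 and the choice of $\delta_0$ give
$$|\langle\nabla J_z^j-\nabla\bar J_z^j,h\rangle|\le\delta R^{-1/2}\|e_{\mathcal N_j}\|\|h_{\mathcal N_j}\|.\tag{S8}$$
Take $h$ supported at $j$ to obtain the first claim of (ii). The second follows from $\sum_j\|e_{\mathcal N_j}\|^2\le R\|e\|^2$.

For generic $x$, the segment from $z$ to $x$ has finitely many non-generic points. Integrating (ii) and (S8) along it proves (iii), which extends to all $x$ by continuity.

For (i), write $|A\Lambda_xh|^2=\sum_jA\Lambda_xh\cdot A\Lambda_xh_{\{j\}}$. The $j$th term involves only $\Omega_j$. The Gaussian means sum to at most $(1+\delta_1)^2\|h\|^2$, and the deviations sum to at most $4\delta_0\sqrt R\,\|h\|^2$. □

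### Sup.2.2 Finishing the proof for Theorem 1

We work on the event of Lemma Sup.5. Lemma Sup.3 gives
$$\frac{\|e\|^2}{4(d+1)^2}\le\bar J_z(x)\le\frac{\|e\|^2}2,\tag{S9}$$
and $\|\nabla\bar J_z(x)\|\le\|e\|$ at admissible pairs. Corollary 2 follows from (S9) and Lemma Sup.5(i), (iii).

**Part (a).** Define a new target by $z_j=x_j$ on $\mathcal B$ and $z_j=z_j^\diamond$ elsewhere. The pair $(x,z)$ has no reversed site, and $x-z=(x-z^\diamond)_{\mathcal B^c}$. The residual $\xi'=y-AG(z)$ satisfies
$$|\xi'|\le2\|(x-z^\diamond)_{\mathcal B}\|+|\xi|.$$
Let $h$ be the field of Lemma Sup.2 for the target $z$. Lemmas Sup.3(iii) and Sup.5 give
$$\langle\nabla J(x),h\rangle\ge(c_d-\delta\Gamma)\|x-z\|^2-2|\xi'|\|h\|.$$
The same bound holds at all nearby points, and $h$ is continuous. It therefore holds with any $g\in\partial J(x)$ in place of $\nabla J(x)$.

If $x\ne z$, then $0<\|h\|\le\Gamma\|x-z\|$, and the direction $-h/\|h\|$ proves (a). If $x=z$, every subgradient has norm at most $2|\xi'|$, and any unit direction works.

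**Part (b).** Let $z=z^\diamond$ and $m_r=\|e_{S_r}\|^2$. For $r\ge1$, let $h$ be the field of Lemma Sup.2 on $S_r$, and zero elsewhere.

The entries whose receptive field lies in $S_r$ include all those whose field meets $S_{r+1}$. By Lemma Sup.3(iii), they contribute at least $c_dm_{r+1}$ to $\langle\nabla\bar J_z,h\rangle$. Any other entry whose field meets $S_r$ has its field inside $S_{r-1}\setminus S_{r+1}$. By Lemma Sup.3(ii), these entries contribute at least $-\Gamma(m_{r-1}-m_{r+1})$. By Lemma Sup.5(ii), the finite-width error is at most $\delta\Gamma m_{r-1}$.

Apply these bounds at generic points near $x$, keeping the sets $S_r$ fixed, and pass to the limit. Since $0\in\partial J(x)$,
$$0\ge c_dm_{r+1}-\Gamma(m_{r-1}-m_{r+1})-\tfrac{c_d}2m_{r-1}.$$
Thus $m_{r+1}\le\big(1-\frac{c_d}{2(\Gamma+c_d)}\big)m_{r-1}$, and iteration proves (b).

**Part (c).** Let $z=z^\diamond$. At each site where both vectors are nonzero, rotate $x_j$ monotonically onto the positive ray of $z_j$. This is possible because $C_0\ge2$. All lengths stay fixed and every $K_j$ is nondecreasing. Since $\kappa$ is nondecreasing, $\bar J_z$ does not increase.

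Next move each $x_j$ along that ray, or along its own ray if $z_j=0$, so that
$$|x_j(t)|^2=(1-t)|x_j|^2+t|z_j|^2,\qquad0\le t\le1.$$
For each $t\in(0,1)$, no site is $\epsilon'$-reversed if $\epsilon'$ is small enough. The corresponding field $h_j$ is parallel to $x_j(t)$, and the identity for $x_j\cdot h_j$ gives $\dot x=-h/(2(1-t))$. By Lemma Sup.3(iii), $\bar J_z$ again does not increase.

Finally, (S9) and Lemma Sup.5(iii) give $|J_z-\bar J_z|\le\frac\epsilon3\bar J_z$ everywhere. Hence $J\le(1+\epsilon)J(x)$ along the path. □

## Sup.3 Proof for Theorem 3

Apply Lemma Sup.5 to the enlarged network, and regard the original codes as having auxiliary channel zero. Put $\bar e=\bar x-z^\diamond$.

**A target consistent with the radii.** Lemmas Sup.3(i) and Sup.5(iii) give
$$\frac{\mu_j|\bar e_j|^2}{2(d+1)^2}\le2\bar J^j_{z^\diamond}(\bar x)\le\frac{\mu_jr_j^2}{4(d+1)^2}+2\sum_{o\in\Omega_j}\xi_o^2+\delta\|\bar e_{\mathcal N_j}\|^2.$$
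Let $z_j=z_j^\diamond$ if $|\bar e_j|\le r_j$, and $z_j=\bar x_j$ otherwise. Then $|z_j-\bar x_j|\le r_j$ for every $j$. Sum the last display over the modified sites. Each entry lies in at most $R$ sets $\Omega_j$, so
$$\nu:=|\xi|+2\|z-z^\diamond\|\lesssim d\sqrt R\,\big(|\xi|+\sqrt\delta\,\|\bar e\|\big),\qquad|y-AG(z)|\le\nu.\tag{S10}$$

Let $\zeta_j=\eta B_ju_j$ where $u_j$ is the auxiliary direction, and $\zeta_j=0$ elsewhere. In the first case, $u_j\cdot z_j=0$ and $B_j\le3r_j$. In the second, $u_j\cdot z_j\ge|\bar x_j|-r_j\ge B_j/3$. Since $|z_j|\le B_j$, it follows that $z+\zeta\in\mathcal C$. The definition of $r_j$ also gives
$$\|\zeta\|\lesssim\eta d\sqrt R\,(\|\bar e\|+|\xi|).\tag{S11}$$

**A feasible descent step.** Let $x\in\mathcal C$ and $e=x-z$. The distance from $x_j$ to the non-positive ray of $z_j$ is at least $\eta B_j$, while $|e_j|\le3B_j$. Hence no site is $\frac\eta4$-reversed. Let $h$ be the field of Lemma Sup.2 with parameter $\eta/4$, and set
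$$\lambda=c\,c_d\eta^6,\qquad x^\lambda=x-\lambda(h-2\zeta).$$
At each site,
$$x_j^\lambda=(1-2\lambda)x_j+2\lambda(z_j+\zeta_j)+\lambda(\omega'x_j+\omega z_j),$$
so $u_j\cdot x_j^\lambda\ge\eta B_j$. The identity for $x_j\cdot h_j$ gives
$$|x_j^\lambda|^2\le B_j^2\,(4-6\lambda+8\lambda\eta+C\lambda^2\eta^{-6})\le4B_j^2.$$
Therefore $x^\lambda\in\mathcal C$.

**Contraction.** Let $g=\nabla J^+(x)$ and $\bar g=\nabla\bar J_z(x)$. Then $\|g-\bar g\|\le\delta\|e\|+2\nu$. The next iterate $x^+$ minimizes $\langle g,x'-x\rangle+\frac12\|x'-x\|^2$ over $x'\in\mathcal C$, and $\|x^+-x\|\le\|g\|\le2\|e\|+2\nu$. Apply Lemma Sup.3(ii), compare $x^+$ with $x^\lambda$, and use Lemma Sup.3(iii):
$$\begin{aligned}\bar J_z(x^+)-\bar J_z(x)\le{}&-\lambda c_d\|e\|^2+2\lambda\|e\|\|\zeta\|+C\lambda^2(\eta^{-6}\|e\|^2+\|\zeta\|^2)\\&+C(\delta\|e\|+\nu)(\|e\|+\nu+\lambda\|\zeta\|).\end{aligned}$$
Put $\tau=\lambda c_d$, which has order $d^{-44}R^{-3}$. The hypothesis on $\epsilon$ ensures $\delta\le c\tau$. Young's inequality and (S9) yield
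$$\bar J_z(x^+)\le(1-\tau)\bar J_z(x)+C\big(\tau c_d^{-2}\|\zeta\|^2+\nu^2/\tau\big).$$
Since $z+\zeta\in\mathcal C$, we have $\|x^0-z\|\le\|\bar e\|+2\|\zeta\|$. Iterating and using (S9),
$$\|x^T-z^\diamond\|\lesssim d\exp(-\tau T/2)\|\bar e\|+d^5\|\zeta\|+d\nu/\tau.$$
Substitute (S10) and (S11). Choose the constant in $\eta$, then the constant in $T$, and then the exponent in the bound on $\epsilon$, so that each term contributes at most $1/6$ to the coefficient of $\|\bar e\|$. The coefficient of $|\xi|$ is polynomial in $d$ and $R$. Deleting the auxiliary channel cannot increase the error. □

## Sup.4 Proof for Theorem 4

Since $R=1$, the loss is a sum of functions of single sites. Fix a site and drop its index. Let $\kappa_d$ be the $d$-fold iterate of $\kappa$, and let $\rho_d=\kappa_d(-1)$. For ReLU and $d\ge2$, the function $\kappa_d$ is 1-Lipschitz with values in $[1/\pi,1]$.

Let $\theta=\angle(x,z)$. By induction, $K_o=P_{oj}|x||z|\kappa_d(\cos\theta)$. Lemma Sup.5(ii) then shows that, for $x\ne0$, the gradient at this site is within $\delta|x-z|$ of
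$$x-|z|\,\kappa_d(\cos\theta)\frac{x}{|x|}-\kappa_d'(\cos\theta)\,z^\perp,\tag{S12}$$
where $z^\perp$ is the component of $z$ orthogonal to $x$.

**Part (a).** Distinct sites are at infinite distance. By Theorem 1(b), every site that is not reversed is therefore exact.

Consider a reversed site. We have $x\ne0$, since otherwise Corollary 2 and homogeneity make $z$ a strict descent direction. The loss is quadratic along the ray of $x$, so its radial derivative vanishes. By (S12),
$$\big||x|-|z|\kappa_d(\cos\theta)\big|\le\delta(|x|+|z|).$$
Thus $|z|/4\le|x|\le2|z|$. Condition (3) now forces $\theta>\pi/2$ and $\sin\theta\le5\epsilon$. Substituting in the last display gives $|x+\rho_dz|\lesssim\epsilon|z|$.

**Part (b).** Choose a unit vector $x$ at which the gates are locally constant. We look for a target that makes $x$ stationary, of the form
$$z=-sx+w,\qquad s\in[\tfrac14,4],\quad w\perp x,\quad|w|\le\tfrac14.$$
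Let $\Psi(s,w)$ be minus the gradient at $x$, split into its components along and orthogonal to $x$. It is continuous in $(s,w)$. By (S12), it is within $6\delta$ of
$$\big(|z|\kappa_d(\cos\theta)-1,\ \ \kappa_d'(\cos\theta)\,w\big).$$
The first component of $\Psi$ is negative at $s=\frac14$, where $|z|<\frac12$. It is positive at $s=4$, where $|z|\kappa_d\ge4/\pi$.

On the face $|w|=\frac14$, we have $\sin\theta>\frac1{17}$. The pair $(x,z/|z|)$ is therefore not $\frac1{40}$-reversed. Its field from Lemma Sup.2, with parameter $\frac1{40}$, is orthogonal to $x$ and has bounded length. Lemma Sup.3(iii) and (S12) give $\kappa_d'(\cos\theta)\gtrsim d^{-4}$. By the choice of $\delta$, the second component of $\Psi$ has positive inner product with $w$.

Thus $\Psi$ points strictly outward on every face of the cylinder. By Brouwer's theorem, the map sending $(s,w)$ to the projection of $(s,w)-\Psi(s,w)$ onto the cylinder has a fixed point. The outward conditions force this point into the interior, where it is a zero of $\Psi$.

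For this target, $AG$ is linear near $x$, and it is injective by Corollary 2. The loss at this site is therefore locally a positive definite quadratic with zero gradient at $x$. So $x$ is a strict local minimum. The target $z$ is also a strict minimum, by Corollary 2. Moreover, $\frac14\le|z|\le4.01$ and $|x-z|\ge1$. Repeating the construction at every site and summing the losses gives all $2^{|V_0|}$ strict local minima. □
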